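# Detection Boundaries for High-dimensional Mean Changes under Heteroscedasticity and Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a single mean change, away from the ends of the sample, in a $p$-dimensional sequence. The noise is a stationary Gaussian process with unknown, uniformly summable autocovariances, multiplied by a time-varying diagonal matrix $H$ whose entries are bounded above and away from zero. For serially independent noise, Wu, Volgushev and Shao detect a shift $\Delta$ once $n\|\Delta\|^2\gg\sqrt p$, and they ask for an extension to stationary noise. We find the minimax boundary of that extension, up to constants, for every given $H$ and change location and in any dimension. It ranges from $\sqrt p$ to $p$. It is determined by the permitted long-lag autocovariance and by how closely each scale profile resembles a step at the change point. If all coordinates share one unknown profile, $p\le n^2$, and certain groups of coordinates are independent, we attain the boundary up to an iterated logarithm without knowing $H$ or the location. For unknown coordinate-specific profiles, an example shows that a polynomial loss can be unavoidable.

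## 1 Introduction

In genomic and financial data, many coordinates often shift at once, each by an amount too small to be seen on its own. The variability of such data also tends to move over time. Wu, Volgushev and Shao (2023), henceforth WVS, address both features. With one change point, their model is

$$X_i=\mu+\Delta\,\mathbf 1\{i>k\}+H(i/n)Z_i,\qquad i=1,\dots,n, \tag{1}$$

where $H(\cdot)$ is a diagonal $p\times p$ matrix, and the hypotheses are

$$H_0:\Delta=0\qquad\text{vs}\qquad H_1:\Delta\ne0 .$$

For i.i.d. $Z_i$ with covariance $\Sigma$, and under their regularity conditions, their bootstrap test is consistent when $n\|\Delta\|^2/\|\Sigma\|_F\to\infty$. If the eigenvalues of $\Sigma$ are of order one, this is the homoscedastic boundary $\sqrt p$. The first extension they propose is to let $\{Z_i\}$ be stationary and weakly dependent.

For one series, inference under both forms of irregularity has been developed by Zhao and Li (2013), Zhou (2013) and Górecki, Horváth and Kokoszka (2018). In high dimensions, tests for dense changes in stationary noise are given by Wang et al. (2022), Li et al. (2024), Wang et al. (2026) and Li et al. (2026).

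The closest lower bound we know is that of Liu, Gao and Samworth (2021, Section 4). They allow nonstationary Gaussian noise with identity marginal covariance, whose cross-covariances have operator norms summing to at most $b$. The minimax rate then acquires a term $bp$, with matching bounds when $b\lesssim\sqrt{n/p}$. Since this is a worst case over nonstationary dependence, it does not say whether the loss occurs in (1), or for which $H$.

In this article we answer that question for Gaussian noise with summable autocovariances, scales bounded above and below, and an interior change point. Let $\tau$ bound the total autocovariance at lags beyond a fixed fraction of $n$. Fit the scale profile of coordinate $l$ by a step at $k$. Let $\epsilon_l$ be the fitted jump and $r_l$ the root mean square residual. Given $H$ and $k$, the minimax boundary is

$$n\|\Delta\|^2\asymp R(H,k):=\sqrt p+\rho,\qquad\text{where }\rho\ge0\text{ solves}\quad \rho=\sum_{l=1}^p\frac{\tau\epsilon_l^2}{1+\tau r_l^2\rho}. \tag{2}$$

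Thus neither heteroscedasticity nor stationary dependence changes the rate on its own, but together they can raise it to $p$. The lower bound holds even if $H$ is known and the alternative has i.i.d. standard Gaussian $Z_i$. Requiring validity under dependence therefore costs power in the original model of WVS.

The mechanism is simple. A small covariance that is constant across lags acts as a random intercept in $Z$. If $H$ is constant, this intercept is absorbed by $\mu$. If $H$ has a step, it becomes a mean change. The idea of imitating a Gaussian location mixture by a null covariance is that of Liu, Gao and Samworth. Most of our work goes into showing that this is the only additional obstruction, for arbitrarily rough profiles.

Section 2 constructs the tests, and Section 3 gives the assumptions and theorems, including those for unknown $H$. Section 4 contains examples and Section 5 concludes. The proofs are in the appendix.

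## 2 Test statistics

Fix $\kappa\in(0,1/2)$, $B\ge3$, $K\ge2$ and $\alpha\in(0,1/4)$. Unless stated otherwise, positive constants $c,C$ depend only on these four numbers. Throughout, $n\ge10/\kappa$ and

$$\mathcal K=\{k\in\mathbb N:\kappa n\le k\le(1-\kappa)n\},\qquad m=2\lfloor\kappa n/10\rfloor .$$

Thus $m$ is even and $\kappa n/10\le m\le\kappa n/5$. Intervals of time indices consist of integers. We write $\|\cdot\|$ for the Euclidean or operator norm. The vectors $X^{(l)},h^{(l)}\in\mathbb R^n$ have entries $X_{il}$ and $H_{ll}(i/n)$, and $v=v_k$ has entries $\mathbf 1\{i>k\}$.

For $h\in\mathbb R^n$, let $g$ be its orthogonal projection on $\operatorname{span}(\mathbf 1,v)$, and put

$$z=h-g,\qquad \epsilon=|g_n-g_1|,\qquad r=\|z\|/\sqrt n .$$

We set $\epsilon/r=\infty$ if $r=0$. Taking $h=h^{(l)}$ defines $\epsilon_l$ and $r_l$. The equation in (2) has a unique nonnegative solution, since its right side is continuous and nonincreasing in $\rho$.

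### 2.1 Quadratic contrasts

Call a symmetric $n\times n$ matrix $M$ a *contrast at $k$* if $M\mathbf 1=0$ and $v^TMv=n$. For $d\in\mathbb Z$ define

$$L_d(M;h)=\sum_iM_{i,i+d}h_ih_{i+d},\qquad \nu(M)=\sqrt n\,\max_d\Big(\sum_iM_{i,i+d}^2\Big)^{1/2}.$$

Let $\Gamma(d)=E[Z_iZ_{i+d}^T]$. For symmetric matrices with $M_l\mathbf 1=0$, the statistic $Q=\sum_lX^{(l)T}M_lX^{(l)}$ satisfies

$$EQ=\sum_l\Delta_l^2\,v^TM_lv+\sum_l\sum_d\Gamma_{ll}(d)L_d(M_l;h^{(l)}). \tag{3}$$

As in minimum norm quadratic unbiased estimation (Rao, 1971), we seek matrices of small norm that cancel the nuisance terms. The next proposition is our main technical result.

**Proposition 2.1.** *Let $h\in[1/B,B]^n$ and $k\in\mathcal K$.*

*(a) There is a contrast at $k$ with $\nu(M)\le C$ and $|L_d(M;h)|\le C\epsilon^2\mathbf 1\{|d|\ge m\}$ for all $d$.*

*(b) If $r>0$, there is a contrast at $k$ with $\nu(M)\le C(1+\epsilon/r)$ and $L_d(M;h)=0$ for all $d$.*

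These constraints are convex in $M$. By the contrast of type (a) or (b) we mean the feasible matrix of least Frobenius norm.

### 2.2 Known heteroscedasticity

For coordinate $l$, use the contrast of type (a) if $\tau r_l^2\rho\le1$, and that of type (b) otherwise. The *oracle test* rejects when $Q>C_0R(H,k)$, for a sufficiently large constant $C_0$.

### 2.3 Unknown heteroscedasticity

Let $\bar X_1,\dots,\bar X_4$ be the sample means over $(0,m]$, $(2m,3m]$, $(n-3m,n-2m]$ and $(n-m,n]$. The *block test* rejects when

$$n(\bar X_1-\bar X_3)^T(\bar X_2-\bar X_4)>C_0(\sqrt p+\tau p).$$

It omits nearby pairs of observations, following the trimming idea of Wang et al. (2022).

We can do better if $H(i/n)=h_iI_p$. Split the coordinates into groups $G_1,\dots,G_4$, pairing $G_1$ with $G_3$ and $G_2$ with $G_4$. For each group $G$ with partner $G'$, proceed as follows, with $c_1$ small and $C_1$ large.

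1. Let $\hat h_i^2$ be $|G'|^{-1}\sum_{l\in G'}(X_{il}-n^{-1}\sum_jX_{jl})^2$, clipped to $[B^{-2},KB^2]$. From $\hat h$ compute $\hat\epsilon_k$, $\hat r_k$ and the contrasts, with $\sqrt KB$ in place of $B$. Write $Q_M=\sum_{l\in G}X^{(l)T}MX^{(l)}$.
2. Cut $\mathcal K$ into at most $1+1/c_1$ intervals of diameter at most $c_1n$. In each, take the type (a) contrast at a minimizer $k'$ of $\hat\epsilon_{k'}$. Reject if $Q_M>C_1(\sqrt p+\tau p\hat\epsilon_{k'}^2)$.
3. For each integer $j\ge0$ with $2^j\le\sqrt p$, let $\mathcal K_j=\{k\in\mathcal K:2^j\le1+\hat\epsilon_k/\hat r_k<2^{j+1}\}$. Take the type (b) contrasts at the points of a smallest $c_1n4^{-j}$-net contained in $\mathcal K_j$. Reject if one of them has $Q_M>C_12^j\sqrt{p\log(j+2)}$.

The *adaptive test* rejects if any of these tests, or the block test, does.

## 3 Theoretical results

**Assumption 3.1.** $\{Z_i\}$ is centered, stationary and Gaussian, with $\Gamma_{ll}(0)\ge1$ for all $l$ and $\sum_{d\in\mathbb Z}\|\Gamma(d)\|\le K$.

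**Assumption 3.2.** $\max_l\sum_{|d|\ge m}|\Gamma_{ll}(d)|\le\tau$, where $\tau\in[0,K]$ may depend on $n$ and $p$.

**Assumption 3.3.** $1/B\le H_{ll}(i/n)\le B$ for all $i,l$, and $k\in\mathcal K$.

Assumption 3.1 allows dependence between coordinates and gives $\|\Gamma(0)\|_F\asymp\sqrt p$. Assumption 3.2 adds no restriction when $\tau=K$. The bounds $\kappa,B,K,\tau$ are treated as known, whereas $\mu$ and all of $\Gamma$, including $\Gamma(0)$, are unknown. A test has *level $\alpha$ at $H$* if its null rejection probability is at most $\alpha$ for every $\mu$ and every admissible $\Gamma$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, the following hold for every $p$, $H$ and $k$.*

*(i) The oracle test has level $\alpha$ at $H$. Its power is at least $1-\alpha$ whenever $n\|\Delta\|^2\ge CR(H,k)$.*

*(ii) Any test with level $\alpha$ at $H$, even one that uses $H$ and $k$, has power at most $2\alpha$ at some alternative with $n\|\Delta\|^2\ge cR(H,k)$ and i.i.d. $N(0,I_p)$ vectors $Z_i$.*

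For a common profile, the equation in (2) reads $\rho(1+\tau r^2\rho)=\tau p\epsilon^2$. Hence

$$R(H,k)\asymp\sqrt p+\min\Big\{\tau p\epsilon^2,\ \frac\epsilon r\sqrt p\Big\}. \tag{4}$$

We next show that a common profile need not be known.

**Assumption 3.4.** $H(i/n)=h_iI_p$ and $p\le n^2$. The groups $G_1,\dots,G_4$ form a known partition, each has at least $p/8$ elements, and the noise processes of paired groups are independent.

For the covariances considered here, Assumption 3.5 of WVS already requires $p=o(n^2)$. Put $\ell(x)=\log\log(16+x)$.

**Theorem 3.2.** *Under Assumptions 3.1–3.4, the adaptive test, which uses neither $h$ nor $k$, has level $\alpha$. Its power is at least $1-\alpha$ whenever*

$$n\|\Delta\|^2\ge C\Big[\sqrt p+\min\Big\{\tau p\epsilon^2,\ \frac\epsilon r\sqrt{p\,\ell(\epsilon/r)}\Big\}\Big].$$

The noise used to prove Theorem 3.1(ii) has independent coordinates. The adaptive test is therefore rate optimal at every common profile, up to the factor $\sqrt{\ell(\epsilon/r)}$ in the last term. This degree of adaptation is impossible for a general diagonal $H$.

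**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold.*

*(i) The block test has level $\alpha$ at every $H$, and power at least $1-\alpha$ whenever $n\|\Delta\|^2\ge C(\sqrt p+\tau p)$. This rate is optimal in the worst case over $H$.*

*(ii) Let $p\le n^2$, $k\in\mathcal K$ and $0<\lambda\le1/8$. For any test with level $\alpha$ at every $H$, there is an alternative with i.i.d. $N(0,I_p)$ vectors $Z_i$ at which the power is at most $2\alpha$, although*

$$R(H,k)\le C\sqrt p/\lambda\qquad\text{and}\qquad n\|\Delta\|^2\ge c\min\{\tau p,\ \sqrt p/\lambda^2\}.$$

For example, take $\tau=1$ and $\lambda=p^{-1/4}/8$. The oracle needs a signal of order at most $p^{3/4}$, while the given test misses one of order $p$.

## 4 Examples

**Smooth trends.** A nonconstant linear common profile has $\epsilon\asymp r$, so $R\asymp\sqrt p$. The same rate holds for $h_i=f(i/n)$ with any fixed continuous $f$ and all large $n$, with constants depending on $f$. Indeed, either $f$ is constant or $r$ stays bounded away from zero.

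**A variance break.** If $h_i=1+\mathbf 1\{i>k_0\}$ with $k_0\in\mathcal K$, then $\epsilon\asymp1$ and $r^2\asymp|k-k_0|/n$. By (4),

$$R\asymp\sqrt p+\min\Big\{\tau p,\ \sqrt{np/|k-k_0|}\Big\}.$$

A variance break thus also hides mean changes in its neighborhood. In design A1 of WVS, the two breaks are within one observation of each other. Their simulations use independent noise and so do not encounter this effect.

**A break in some coordinates.** If $q$ coordinates have profile $\mathbf 1+v_k$ and the others are homoscedastic, then $R=\sqrt p+\tau q$. For $\tau=1$, a vanishing fraction of the coordinates is enough to change the rate.

**Polynomial decay.** Replace Assumption 3.2 by $\|\Gamma(d)\|\le2(1+|d|)^{-a}$, where $a>1$. This class satisfies Assumption 3.2 with $\tau\lesssim n^{1-a}$. It also contains our lower-bound processes (A.3) for some $\tau\gtrsim n^{1-a}$. Multiplying $\tau$ by $A\ge1$ increases $\rho$ by a factor of at most $A$, so Theorem 3.1 holds with $\tau=n^{1-a}$ and constants depending on $a$. For a variance break at $k$, the boundary is $\sqrt p+pn^{1-a}$. When $a<2$, the rate of WVS therefore becomes unattainable in part of their range $p=o(n^2)$. Under geometric decay, by contrast, $\tau$ is exponentially small and there is no loss in polynomial dimension.

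## 5 Conclusion

In the Gaussian model considered here, an extension of the WVS test to stationary noise can retain the rate $\sqrt p$ at $(H,k)$ only if $\rho\lesssim\sqrt p$. When $H$ and $k$ are known, this condition is also sufficient. The restriction applies to every test, including those calibrated by a dependent wild bootstrap.

Three questions remain open. First, our thresholds are conservative, and a data-driven calibration would be needed in practice. Second, we have not shown that the iterated logarithm in Theorem 3.2 is necessary. Third, for unknown coordinate-specific profiles we have the worst-case rate and an obstruction to adaptation, but not the best rate at each profile.

## A Appendix

### A.1 Preliminaries

Let $Q$ be as in (3). The stacked data have covariance of norm at most $B^2K$, and $\|M\|_F^2\le2\nu(M)^2$. The variance formula for Gaussian quadratic forms gives

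$$\operatorname{Var}Q\le C\sum_l\nu(M_l)^2+Cn\|\Delta\|^2\max_l\nu(M_l)^2. \tag{A.1}$$

Under $H_0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for $x>0$,

$$P\big(|Q-EQ|>C\max_l\nu(M_l)(\sqrt{px}+x)\big)\le2e^{-x}. \tag{A.2}$$

We also use $\nu(M)\le n\max_{i,j}|M_{ij}|$ and $|L_d(M;h)|\le B^2\nu(M)$.

The block statistic corresponds to a matrix that is a contrast at every $k\in\mathcal K$, has $\nu\le C$, and vanishes for $|i-j|<m$. Its mean is $n\|\Delta\|^2+O(\tau p)$ and its variance is at most $C(p+n\|\Delta\|^2)$. Chebyshev's inequality gives the level and power in Theorem 3.3(i).

The lower bounds rest on three facts.

**(F1)** Suppose that a null mixture and an alternative mixture are within $\alpha/4$ in total variation. If a set of alternatives has prior mass at least $3/4$, then a level $\alpha$ test has power at most $2\alpha$ somewhere in that set. Otherwise its average power would be at least $3\alpha/2$, whereas it is at most $5\alpha/4$.

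**(F2)** Let $\xi_l$ be i.i.d. $N(0,1)$ and let $a_l\ge0$ sum to one. Then $P(\sum a_l\xi_l^2\le x)\le\sqrt{ex}$. This follows from $Ee^{-s\sum a_l\xi_l^2}\le(1+2s)^{-1/2}$ with $s=1/(2x)$.

**(F3)** If $V_0,V_1\succeq I$, then $\mathrm{KL}(N(0,V_1),N(0,V_0))\le\frac12\|V_1-V_0\|_F^2$. Indeed, the symmetrized divergence equals $\frac12\operatorname{tr}[(V_1-V_0)V_0^{-1}(V_1-V_0)V_1^{-1}]$.

Finally, let $t\le1/(2K)$ and $0\le\theta_l\le t\tau/n$, and set

$$\Gamma(d)=\operatorname{diag}\big(\mathbf 1\{d=0\}+\theta_l\mathbf 1\{|d|<n\}\big)_{l\le p}. \tag{A.3}$$

Since $(2n-1)\theta_l\le\min(1,\tau)$, the spectral density is nonnegative and Assumptions 3.1 and 3.2 hold. On $1\le i\le n$, this process has the law of $Z_{il}=\eta_{il}+\sqrt{\theta_l}\,\xi_l$, where all $\eta_{il}$ and $\xi_l$ are i.i.d. $N(0,1)$.

### A.2 Proof of Theorem 3.1

#### A.2.1 Upper bound

Let $S=\{l:\tau r_l^2\rho\le1\}$. By (2) and the definition of $S$,

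$$\sum_{l\in S}\tau\epsilon_l^2\le2\rho,\qquad\sum_{l\notin S}\frac{\epsilon_l^2}{r_l^2}\le2\rho^2,\qquad\max_{l\notin S}\frac{\epsilon_l^2}{r_l^2}\le KB^2\rho .$$

Proposition 2.1, (3) and (A.1) now yield

$$\big|EQ-n\|\Delta\|^2\big|\le CR,\qquad\operatorname{Var}Q\le CR^2+CR\,n\|\Delta\|^2 .$$

Part (i) follows from Chebyshev's inequality.

#### A.2.2 Lower bound

Let $t$ be a sufficiently small constant.

**The case $\rho\le2\sqrt p$.** Take $\mu=0$ and i.i.d. standard Gaussian $Z_i$ under both hypotheses. Under the alternative, draw the $\Delta_l$ independently from $N(0,t/(n\sqrt p))$. After entrywise division by $h^{(l)}$, the two covariances of coordinate $l$ differ by at most $B^2t/\sqrt p$ in Frobenius norm. By (F3), the total divergence is at most $Ct^2$. Also $E[n\|\Delta\|^2]=t\sqrt p\ge tR/3$. Pinsker's inequality, (F2) and (F1) finish this case, which is the classical argument (Ingster and Suslina, 2003).

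**The case $\rho>2\sqrt p$.** Put

$$\theta_l=\frac tn\cdot\frac{\tau}{1+\tau r_l^2\rho}\,\mathbf 1\{r_l\le\epsilon_l\}.$$

A coordinate with $r_l>\epsilon_l$ contributes at most $1/\rho$ to the sum in (2), and $p/\rho\le\rho/4$. Hence

$$n\sum_l\theta_l\epsilon_l^2\ge3t\rho/4\ge tR/2. \tag{A.4}$$

Write $h^{(l)}=a_l\mathbf 1+b_lv+z^{(l)}$, so that $|b_l|=\epsilon_l$, and let $D_l=\operatorname{diag}(h^{(l)})$. Under both hypotheses, draw $\mu\sim N(0,\sigma^2I_p)$ independently of everything else. Under the null use (A.3). Under the alternative use $Z=\eta$ and $\Delta_l=\sqrt{\theta_l}\,b_l\xi_l$. The two mixtures are

$$X^{(l)}=(\mu_l+\sqrt{\theta_l}\,a_l\xi_l)\mathbf 1+\sqrt{\theta_l}\,\xi_l(b_lv+z^{(l)})+D_l\eta^{(l)},$$

$$X^{(l)}=\mu_l\mathbf 1+\sqrt{\theta_l}\,\xi_lb_lv+D_l\eta^{(l)} .$$

Deleting $\sqrt{\theta_l}\,a_l\xi_l$ from the intercept changes the first law by an amount that tends to zero in total variation as $\sigma\to\infty$. After this deletion, removing the independent term $\mu_l\mathbf 1$ from both lines cannot decrease their distance.

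Multiply what remains by $D_l^{-1}$. The resulting covariances dominate $I$, and the Frobenius norm of their difference is at most

$$B^2n\theta_l(2\epsilon_lr_l+r_l^2)\le3B^2n\theta_l\epsilon_lr_l .$$

By (F3) and (2), the total divergence is at most

$$Ct^2\sum_l\frac{\tau\epsilon_l^2}{1+\tau r_l^2\rho}\cdot\frac{\tau r_l^2}{1+\tau r_l^2\rho}\le Ct^2\rho\cdot\frac1\rho=Ct^2 .$$

Choose $t$ small and then $\sigma$ large. Pinsker's inequality, (A.4), (F2) and (F1) give part (ii). $\square$

### A.3 Proof of Proposition 2.1

Let $\bar r=n^{-1}\sum_i|z_i|$, so that $\bar r\le r$. We treat separately the cases $\bar r<c_0\epsilon$ and $\bar r\ge c_0\epsilon$, where the small constant $c_0$ is fixed in the first case. That case requires a way of prescribing the sums of a matrix along its diagonals.

#### A.3.1 Prescribing diagonal sums

Let $\bar d=n-4m$. Let $\mathcal V$ be the space of even sequences supported on $|d|\le\bar d$, with the supremum norm. Let $\mathcal V_0$ be its subspace of sequences with sum zero.

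**Lemma A.1.** *There is a linear map $\phi\mapsto W(\phi)$ from $\mathcal V_0$ to the symmetric matrices such that*

$$W\mathbf 1=Wv=0,\qquad L_d(W;\mathbf 1)=\phi(d),\qquad |W_{ij}|\le Cn^{-1}\|\phi\|_\infty\mathbf 1\{|i-j|\le\bar d\}.$$

*Proof.* Put $\Phi(d)=-\frac12\sum_e|d-e|\phi(e)$. This sequence is even. It vanishes for $|d|\ge\bar d$, because $\sum_e\phi(e)=\sum_ee\phi(e)=0$. It satisfies

$$2\Phi(d)-\Phi(d-1)-\Phi(d+1)=\phi(d),$$

and its differences of order $j=0,1,2$ are bounded by $Cn^{2-j}\|\phi\|_\infty$.

Let $\omega_i=\operatorname{dist}(i,\{0,k,n\})/n$ for $0\le i\le n$, and let $\omega_i=0$ otherwise. Put $\Omega(d)=\sum_i\omega_i\omega_{i+d}$, which is even. For $0\le d\le n-3m$, at most $2m$ indices in $[0,n-d]$ are at distance less than $m/4$ from $\{0,k,k-d,n-d\}$. At least $m$ indices remain, and each contributes at least $(m/4n)^2$. Thus $\Omega(d)\ge cn$ for $|d|\le n-3m$.

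The first differences of $\Omega$ are bounded by $C$. Its second differences equal $-\sum_i(\omega_{i+1}-\omega_i)(\omega_{i+d+1}-\omega_{i+d})$ and are bounded by $1/n$. Define $\Psi=\Phi/\Omega$ on $|d|\le n-3m$, and $\Psi=0$ elsewhere. Since $\Phi$ already vanishes for $|d|\ge n-4m$, the quotient rule bounds all differences of $\Psi$ of order $j\le2$ by $Cn^{1-j}\|\phi\|_\infty$.

Now set

$$F_{ij}=\omega_i\omega_j\Psi(j-i),\qquad W_{ij}=F_{ij}-F_{i-1,j}-F_{i,j-1}+F_{i-1,j-1}.$$

Row sums over $(0,k]$ and over $(k,n]$ telescope to zero, because $\omega_0=\omega_k=\omega_n=0$. The $d$th diagonal of $F$ sums to $\Phi(d)$, so that of $W$ sums to $\phi(d)$. The support of $W$ follows from that of $\Phi$. Finally, with $\nabla$ denoting a difference, the product rule gives

$$|W_{ij}|\le C\big(n^{-2}\|\Psi\|_\infty+n^{-1}\|\nabla\Psi\|_\infty+\|\nabla^2\Psi\|_\infty\big)\le C\|\phi\|_\infty/n.\qquad\square$$

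#### A.3.2 The case $\bar r<c_0\epsilon$

Put $U(\phi)_{ij}=W(\phi)_{ij}/(g_ig_j)$. Entrywise division by $g$ preserves $\operatorname{span}(\mathbf 1,v)$, so $U\mathbf 1=Uv=0$. Moreover, $L_d(U;g)=\phi(d)$ and

$$|L_d(U;h)-\phi(d)|\le\frac{C\|\phi\|_\infty}n\sum_i|h_ih_{i+d}-g_ig_{i+d}|\le C\bar r\|\phi\|_\infty .$$

Let $\psi(d)=(2m)^{-1}\mathbf 1\{m\le|d|<2m\}$, which has sum one. Then $\Pi\phi=\phi-(\sum_d\phi(d))\psi$ is a projection of $\mathcal V$ onto $\mathcal V_0$ with norm at most $C$. On $\mathcal V_0$, the map $\phi\mapsto\Pi L(U(\phi);h)$ is within $C\bar r\le CBc_0$ of the identity. For small $c_0$ it therefore has an inverse of norm at most two.

Let $A$ be symmetric and supported on $|i-j|\le\bar d$, with $A\mathbf 1=0$ and $\nu(A)\le C$. Using this inverse, choose $\phi$ with $\|\phi\|_\infty\le C$ such that $\tilde A=A-U(\phi)$ satisfies $\Pi L(\tilde A;h)=0$. Since $\sum_dL_d(\tilde A;h)=h^T\tilde Ah$ and $Ug=0$, we obtain

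$$L(\tilde A;h)=(h^T\tilde Ah)\,\psi,\qquad|h^T\tilde Ah-h^TAh|=|z^TUz|\le Cn\bar r^2. \tag{A.5}$$

In addition, $\tilde A\mathbf 1=0$, $v^T\tilde Av=v^TAv$ and $\nu(\tilde A)\le C$.

Let $b=m^{-1}(\mathbf 1_{(k,k+m]}-\mathbf 1_{(k-m,k]})$. Then $b^T\mathbf 1=0$, $b^Tv=1$ and $\big||b^Th|-\epsilon\big|\le C\bar r$. Apply (A.5) to $A_1=nbb^T$. The matrix $\tilde A_1$ is a contrast, and $\beta_1=h^T\tilde A_1h$ satisfies $|\beta_1|\le Cn\epsilon^2$. This proves (a).

If $r>0$, apply (A.5) also to $A_2=(bz^T+zb^T)/(2r)$. This matrix has $\nu(A_2)\le n/m$. It is supported on $|i-j|\le\bar d$, because $5m\le k\le n-5m$. Since $z$ is orthogonal to $\mathbf 1$ and $v$,

$$A_2\mathbf 1=0,\qquad v^TA_2v=0,\qquad h^TA_2h=nr\,b^Th .$$

Using $\bar r^2\le c_0r\epsilon$, we find that $\beta_2=h^T\tilde A_2h$ satisfies, for small $c_0$,

$$|\beta_2|\ge nr(\epsilon-C\bar r)-Cn\bar r^2\ge nr\epsilon/2 .$$

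The matrix $\tilde A_1-(\beta_1/\beta_2)\tilde A_2$ proves (b).

#### A.3.3 The case $\bar r\ge c_0\epsilon$

We construct a contrast with $\nu(M)\le C$ and $L(M;h)=0$, which proves both (a) and (b). Call $(0,k]$ and $(k,n]$ the *segments*, and let $I_0=(k-m,k+m]$. Consider the shifts and reflections $\pi(i)=s\pm i$ that map $I_0$ into a single segment. Put $q_\pi(i)=h_i/h_{\pi(i)}$ and

$$\delta=\max_\pi\min_{\gamma_0,\gamma_1\in\mathbb R}\frac1{2m}\sum_{i\in I_0}|v_i-\gamma_0-\gamma_1q_\pi(i)|.$$

We show below that $\delta\ge c$. Granting this, take a maximizing $\pi$. By $\ell_1$–$\ell_\infty$ duality, there is a vector $a$ supported on $I_0$ with

$$\|a\|_\infty\le1/(2m),\qquad a^T\mathbf 1=a^Tq_\pi=0,\qquad a^Tv=\delta .$$

Define $a'$ by $a'_{\pi(i)}=a_iq_\pi(i)$, with zeros elsewhere. This vector sums to zero and is supported in one segment, so $a'^Tv=0$. Since $a'_{\pi(i)}h_{\pi(i)}=a_ih_i$ and $\pi$ preserves distances, $L(a'a'^T;h)=L(aa^T;h)$. Hence $M=n\delta^{-2}(aa^T-a'a'^T)$ has the required properties.

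It remains to bound $\delta$. If $\bar r=0$, then $\epsilon=0$, so $h$ is constant and $\delta=1/2$. We may therefore assume $\bar r>0$ and $\delta\le1/4$.

**Step 1: each ratio is nearly a step.** The average of $|q_\pi-1|$ over $I_0$ is at most $C(\epsilon+\bar r)\le C\bar r$. On $I_0$, the average absolute distance of $v$ from any constant is at least $1/2$. For every $\pi$, a minimizing $\gamma_1$ thus satisfies $1/2\le\delta+C|\gamma_1|\bar r$, so $1/|\gamma_1|\le C\bar r$.

Consequently $q_\pi$ is within $C\delta\bar r$, on average, of a function that is constant on each half of $I_0$. Clipping that function to $[B^{-2},B^2]$ does not increase the error. The same conclusion therefore holds for $\log q_\pi$.

**Step 2: all blocks are nearly equal and symmetric.** A *block* is an interval of length $m$ inside a segment. Put $y=\log h$, let $y_I\in\mathbb R^m$ be its restriction to a block $I$, and let $f=y_{(k-m,k]}$. Let $J$ reverse the entries of a vector, and define the seminorm $[x]=\min_cm^{-1}\sum_j|x_j-c|$.

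Apply Step 1 on the left half of $I_0$. With $w=C\delta\bar r$, it gives:

- $[y_I-f]\le w$ if $I$ is followed by an adjacent block in its segment, by using a shift;
- $[y_I-Jf]\le w$ if $I$ is preceded by an adjacent block in its segment, by using a reflection.

Every block satisfies one of these conditions, and $I^*=(m,2m]$ satisfies both. Hence $[f-Jf]\le2w$, and for every block

$$[y_I-f]\le3w,\qquad[y_I-Jy_I]\le8w. \tag{A.6}$$

**Step 3: all blocks are nearly constant.** If $Jx=-x$, then $[x]=m^{-1}\sum_j|x_j|$. Since $m$ is even, any two indices of $I^*$ with opposite parity are mirror images in one of the blocks $(s,s+m]$, $m/2<s<3m/2$. Summing (A.6) over these blocks gives

$$\sum_{i,i'\in I^*,\ i-i'\text{ odd}}|y_i-y_{i'}|\le8m^2w .$$

Pairs of equal parity are handled by the triangle inequality, averaged over an intermediate index of the other parity. Thus $[y_{I^*}]\le Cw$, and (A.6) gives $[y_I]\le Cw$ for every block.

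Each segment is covered by at most $C$ blocks, with consecutive ones sharing at least $m/2$ points. The approximating constants of consecutive blocks then differ by at most $Cw$. So $y$, and hence $h$, is on average within $Cw$ of a constant on each segment. Replacing this constant by the segment mean at most doubles the error. We conclude that $\bar r\le C\delta\bar r$, that is, $\delta\ge c$. $\square$

### A.4 Proof of Theorem 3.2

Run the block test with error probabilities $\alpha/3$. It detects all signals with $n\|\Delta\|^2\ge C_2p$, so we may assume $n\|\Delta\|^2\le C_2p$.

#### A.4.1 The estimated profile

Fix $G$ and let $\sigma^2=|G'|^{-1}\sum_{l\in G'}\Gamma_{ll}(0)\in[1,K]$. By summability of the autocovariances, the unclipped estimate $\hat h_i^2$ has mean

$$\sigma^2h_i^2+O(1/n+\|\Delta\|^2/p)=\sigma^2h_i^2+O(1/n).$$

It equals $|G'|^{-1}$ times the squared norm of a Gaussian vector whose covariance has bounded norm and whose mean has norm at most $\|\Delta\|$. Its variance is therefore at most $C/p$. Since $p\le n^2$, Markov's inequality shows that

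$$\|\hat h-\sigma h\|\le C\sqrt{n/p} \tag{A.7}$$

holds for all four groups with probability at least $1-\alpha/3$.

For a given $G$, condition on the data in $G'$ and suppose that (A.7) holds for this $G$. The contrasts are now fixed, and the law of the data in $G$ is unchanged. By the Cauchy–Schwarz inequality,

$$|\sigma^2L_d(M;h)-L_d(M;\hat h)|\le C\nu(M)/\sqrt p .$$

The second term of (3) is thus at most $C(\sqrt p+\tau p\hat\epsilon_{k'}^2)$ in absolute value in step 2 of the procedure, and at most $C2^j\sqrt p$ in step 3.

#### A.4.2 Level

We first show that $\mathcal K_j$ has diameter at most $Cn4^{-j}$. This is clear for $j=0$. For $j\ge1$, take $k_1,k_2\in\mathcal K_j$ with $\hat\epsilon_{k_1}\ge\hat\epsilon_{k_2}$, and let $\hat g_1,\hat g_2$ be the steps fitted to $\hat h$ at these points. The vector $\hat g_2$ is constant on a set with $|k_1-k_2|$ points on one side of $k_1$ and at least $\kappa n$ on the other. Therefore

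$$\kappa|k_1-k_2|\,\hat\epsilon_{k_1}^2\le\|\hat g_1-\hat g_2\|^2\le n(\hat r_{k_1}+\hat r_{k_2})^2\le Cn4^{-j}\hat\epsilon_{k_1}^2 ,$$

which proves the claim. Each net consequently has at most $C$ points.

In step 3, apply (A.2) with $x=C_3\log(j+2)$, noting that $\log(j+2)\le Cp$. In step 2, apply it with $x=C_3$. Choose $C_3$ large and then $C_1$ large. The null rejection probabilities, summed over all contrasts and groups, are then at most $\alpha/3$. Adding the errors of the block test and of (A.7) gives level $\alpha$.

#### A.4.3 Power

If $M$ is a contrast at $k'$, then

$$|v_k^TMv_k-n|\le\|M\|\,\|v_k-v_{k'}\|\,\|v_k+v_{k'}\|\le C\nu(M)\sqrt{n|k-k'|}.$$

For small $c_1$, some contrast in step 2 therefore has $v_k^TMv_k\ge n/2$ and $\hat\epsilon_{k'}\le\hat\epsilon_k$. If $k\in\mathcal K_j$, some contrast with index $j$ in step 3 also has $v_k^TMv_k\ge n/2$.

Choose a group $G$ that carries at least a quarter of $\|\Delta\|^2$. By (A.1), $\operatorname{Var}Q_M\le C\nu(M)^2p$. Put $\hat x=\hat\epsilon_k/\hat r_k$. Chebyshev's inequality gives conditional power at least $1-\alpha/3$ once

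$$n\|\Delta\|^2\ge C\min\big\{\sqrt p+\tau p\hat\epsilon_k^2,\ (1+\hat x)\sqrt{p\,\ell(\hat x)}\big\}. \tag{A.8}$$

This remains true if $k$ lies in no $\mathcal K_j$. In that case the second entry is at least $p$, while the first is at most $Cp$.

By (A.7), both $|\hat\epsilon_k-\sigma\epsilon|$ and $|\hat r_k-\sigma r|$ are at most $u=C/\sqrt p$. The first entry in (A.8) is therefore at most $C(\sqrt p+\tau p\epsilon^2)$. If $r\ge2u$, then $1+\hat x\le C(1+\epsilon/r)$, which controls the second entry. If $r<2u$, then $\sqrt p\,\epsilon/r\ge cp\epsilon\ge c\tau p\epsilon^2$, so the first entry suffices. In both cases the condition of the theorem implies (A.8). $\square$

### A.5 Proof of Theorem 3.3

The upper bound in (i) was proved in Section A.1. Optimality follows from Theorem 3.1(ii) with $h^{(l)}=\mathbf 1+v$ for all $l$.

#### A.5.1 The priors

For (ii), let $\zeta_{il}$ be independent uniform random signs and put

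$$H_{ll}(i/n)=(1+v_i)(1+\lambda\zeta_{il}),\qquad\theta=\frac tn\min\Big\{\tau,\frac1{\sqrt p\,\lambda^2}\Big\},\qquad\delta_l=\sqrt\theta\,\xi_l .$$

Under the null, take $\mu=0$ and $Z_{il}=\eta_{il}+\delta_l$, as in (A.3). Under the alternative, take $Z=\eta$ and $\mu_l=\Delta_l=\delta_l$. By (F2), the stated lower bound on $n\|\Delta\|^2$ holds with probability at least $7/8$.

If $|k^{-1}\sum_{i\le k}\zeta_{il}|\le1/2$, then $r_l\ge c\lambda$. This condition fails with probability at most $4/k$. With probability at least $7/8$, it therefore fails for at most $Cp/n\le C\sqrt p$ coordinates. On that event, (2) gives $\rho\le C\sqrt p+Cp/(\lambda^2\rho)$, and hence $R\le C\sqrt p/\lambda$.

Under both mixtures the coordinates are independent. By (F1) and Pinsker's inequality, it suffices to bound the $\chi^2$ divergence of one coordinate by $Ct^2/p$.

#### A.5.2 The divergence

Divide the $i$th observation by $1+v_i$. Given $\delta_l=\delta$, the observations are i.i.d., with null and alternative densities

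$$f^0_\delta=\tfrac12\sum_{s=1\pm\lambda}N(s\delta,s^2),\qquad f^1_\delta=\tfrac12\sum_{s=1\pm\lambda}N(\delta,s^2).$$

Let $f=f^0_0=f^1_0$ and $u^j_\delta=f^j_\delta/f-1$. Norms below are in $L^2(f)$ or its tensor powers.

We have $f\ge\frac49\varphi$, where $\varphi$ is the standard normal density. All component variances lie in $[(7/8)^2,(9/8)^2]$, and so are less than two. It follows that every derivative of $f^j_\delta$ in $(\lambda,\delta)$ of order at most four has $L^2(1/\varphi)$ norm at most $Ce^{C\delta^2}$.

The difference $f^0_\delta-f^1_\delta$ is even in $\lambda$, and it vanishes when $\lambda=0$ or $\delta=0$. With $w_\delta=u^0_\delta-u^1_\delta$, Taylor's formula gives

$$\|u^j_\delta\|\le C|\delta|e^{C\delta^2},\qquad\|w_\delta\|\le C\lambda^2|\delta|e^{C\delta^2},\qquad\|w_\delta+w_{-\delta}\|\le C\lambda^2\delta^2e^{C\delta^2}. \tag{A.9}$$

The likelihood ratios of the two mixtures with respect to $f^{\otimes n}$ are $\Lambda_j=E_\delta\prod_i(1+u^j_\delta(x_i))$. Each $u^j_\delta$ has mean zero under $f$, so orthogonality yields

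$$\|\Lambda_0-\Lambda_1\|^2=\sum_{q=1}^n\binom nq\big\|E_\delta[(u^0_\delta)^{\otimes q}-(u^1_\delta)^{\otimes q}]\big\|^2 .$$

By the symmetry of $\delta$ and (A.9), the term $q=1$ is at most $Cn\lambda^4\theta^2$.

Put $a_\delta=\max_j\|u^j_\delta\|^2$, so that $1+a_\delta\le e^{C\delta^2}$. For $q\ge2$, telescoping and Jensen's inequality bound the squared norm by $E_\delta[q^2a_\delta^{q-1}\|w_\delta\|^2]$. We also have

$$\sum_{q\ge2}\binom nqq^2a^{q-1}\le2n^2a(1+a)^n .$$

As $n\theta\le tK$ is small, these terms sum to at most $Cn^2\lambda^4E[\delta^4e^{Cn\delta^2}]\le C\lambda^4(n\theta)^2$.

It remains to bound $\Lambda_0$ from below. The ratio $f^0_\delta(x)/f(x)$ is a weighted average of $\exp(\delta x/s-\delta^2/2)$ over $s$, with weights that do not depend on $\delta$. By the Cauchy–Schwarz inequality, $f^0_\delta f^0_{-\delta}/f^2\ge e^{-\delta^2}$. Pairing $\delta$ with $-\delta$ and using the arithmetic–geometric mean inequality, we get $\Lambda_0\ge Ee^{-n\delta^2/2}\ge c$. Therefore

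$$\chi^2=\int\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\,f^{\otimes n}\le C\lambda^4(n\theta)^2\le Ct^2/p.\qquad\square$$
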